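# Tail Probabilities in Multinomial Matrix Completion with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multinomial matrix completion model of Klopp, Lafond, Moulines and Salmon, a rating with $q+1$ levels is governed by $q$ unrelated $M\times m$ matrices of rank $r$, with $M\ge m$. We study the estimation of the probability that a rating exceeds a given level, from $n$ uniformly sampled ratings, when the matrices have bounded entries. For an affine sequential link and $n\ge rM$, the minimax mean squared error is $\min\{(rM+qr^2)/n,\sqrt{rM/n},Mm/n\}$ up to logarithmic factors. The number of classes is therefore almost free until it reaches $M/r$. For the conditional logistic link with intercept $-\log q$, we separate three rates when $r\ge2$ is fixed, $M=m$, $C\log m\le q\le m$ and $qm\le n\le m^2$. The minimax rate is $m/n$ up to logarithmic factors. Plugging in the nuclear norm penalized maximum likelihood estimator gives a worst-case error of order at least $qm/n$, however it is tuned. A polynomial-time estimator attains $\sqrt q\,m/n$, and no estimator of polylogarithmic degree does better, again up to logarithmic factors.

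**Keywords:** Low rank matrix estimation; multinomial model; functional estimation; minimax lower bounds; low-degree estimators.

## 1. Introduction

Matrix completion from discrete observations is a standard model for ratings and survey answers. The binary case was introduced by Davenport, Plan, van den Berg and Wootters [8]. For an $M\times m$ matrix of rank $r$, they and Cai and Zhou [4] obtained a mean squared error of order $\sqrt{rM/n}$. Klopp, Lafond, Moulines and Salmon [10] improved this to $rM/n$ up to a logarithm, and proved a matching lower bound. See also [2, 13].

The authors of [10] also treat $q+1$ classes, using $q$ unrelated low rank matrices. In the link they implement, the $l$-th matrix determines whether a rating that has reached level $l$ stops there. Their Kullback–Leibler bound carries a factor $q^2$, besides constants depending on the link, and they give no multi-class lower bound. The bounds of Cao and Xie [5] concern a different model, in which one matrix drives all the classes.

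The model of [10] has about $qrM$ parameters. A recommender system, however, usually reports a single matrix, such as the expected rating or the probability of exceeding a level. We ask how far the dependence on $q$ can be reduced for such a target. The tail probability is a function of an average of $q$ matrices, and this average may have full rank. Merging classes and using one-bit bounds therefore points to the rate $\min\{qrM/n,\sqrt{rM/n}\}$. Estimating the $q$ matrices separately points to $qrM/n$, because their errors may add up.

We show that the true rate is much smaller, and that the estimator of [10] does not reach it. Consider the conditional logistic link with intercept $-\log q$, uniform sampling, a fixed bound on the entries and a fixed rank $r\ge 2$. Let $M=m$, $C\log m\le q\le m$ and $qm\le n\le m^2$. Up to logarithmic factors, the worst-case errors are as follows.

| Estimators | Mean squared error | Theorem |
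|---|---|---|
| Plug-in of the estimator of [10], any tuning | at least $q\,m/n$ | 3 |
| Polylogarithmic degree | at least $\sqrt q\,m/n$ | 5 |
| A polynomial-time estimator | at most $\sqrt q\,m/n$ | 4 |
| Best possible | $m/n$ | 1, 2 |

For example, when $q=m$ and $n=m^2$, the plug-in estimator is inconsistent while the minimax error is about $1/m$. For an affine link we determine the minimax rate, up to logarithmic factors, for all dimensions, ranks and numbers of classes, provided $n\ge rM$.

We know of no earlier result on this problem. Sums of sparse vectors are studied in [6, 7], and the failure of optimal estimators to be good plug-ins is discussed in general in [3]. Computational gaps for collections of low rank matrices appear in [1, 14, 15]. In particular, Lei, Zhang and Zhu [14] found a gap equal to the square root of the number of layers in multilayer block models. Those papers assume a structure shared between the matrices, whereas our upper bounds assume none. Our main observation is that low rank errors can add up only by aligning with common subspaces. Such an alignment can be detected from all the classes together, even when no single matrix can be estimated.

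Section 2 contains the minimax bounds and the lower bound for penalized likelihood. Section 3 deals with computation. Proofs are gathered in Section 4.

### Notations

Let $[n]=\{1,\dots,n\}$, $M\ge m\ge2$ and $d=M+m$. Norms of $M\times m$ matrices are normalized. We set $\langle A,B\rangle=\operatorname{tr}(A^\top B)/(Mm)$ and $\|A\|_2^2=\langle A,A\rangle$. We write $s_j(A)$ for the $j$-th largest singular value divided by $\sqrt{Mm}$, and set $\|A\|_{\rm op}=s_1(A)$ and $\|A\|_*=\sum_js_j(A)$. The unnormalized Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_\infty$ is the largest absolute entry. A *contraction* is a matrix whose usual spectral norm is at most one.

The matrix of ones is $\mathbf 1$. Functions, products and quotients of $M\times m$ matrices are taken entrywise. For tensors $\mathcal A=(A^l)_{l\in[q]}$ we set
$$\langle\mathcal A,\mathcal B\rangle=\frac1q\sum_l\langle A^l,B^l\rangle,\qquad \|\mathcal A\|_2^2=\langle\mathcal A,\mathcal A\rangle,\qquad \operatorname{av}\mathcal A=\frac1q\sum_lA^l .$$
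The letters $c,C$ denote positive constants that depend only on the entry bound $\gamma$ and may change from line to line.

## 2. Main results

### 2.1. Estimation of tail probabilities

For $r\in[m]$, let $\mathcal F(r,\gamma)$ be the set of tensors $\mathcal X$ whose slices satisfy $\operatorname{rank}X^l\le r$ and $\|X^l\|_\infty\le\gamma$. We observe i.i.d. pairs $(\omega_i,Y_i)_{i\in[n]}$, where $\omega_i$ is uniform on $[M]\times[m]$, $Y_i\in[q+1]$, and
$$\mathbb P(Y_i=l\mid Y_i\ge l,\ \omega_i)=\phi(X^l_{\omega_i})/q,\qquad l\in[q].$$
We write $E_i$ for the matrix with a one at $\omega_i$ and zeros elsewhere. Two links are considered, and both satisfy the factorization assumption of [10].

**H1 (logistic link).** $\phi(x)=qe^x/(q+e^x)$ and $\gamma>0$.

**H2 (affine link).** $\phi(x)=(1+x)/2$ and $0<\gamma<1$.

H1 is the conditional logistic link of [10, Section 3] with intercept $-\log q$. Without an intercept, class $l$ would have probability exponentially small in $l$. The experiments of [10] also use intercepts to balance the classes.

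Put $H^l=\phi(X^l)$. The matrix of probabilities $\mathbb P(Y>t\mid\omega)$ is
$$G^t=\prod_{l\le t}(\mathbf 1-H^l/q),\qquad G^0=\mathbf 1 .$$
For both links, on $[-\gamma,\gamma]$ and uniformly in $q$, we have $c\le\phi\le C$, $c\le\phi'\le C$ and $\phi/q\le1-c$. Hence the entries of $G^t$ lie in $[g_0,1]$ for some $g_0=g_0(\gamma)>0$. Each of the first $q$ classes has probability of order $1/q$.

Define the effective rank
$$R=\min\{m,\lceil C_*\log(2n/M)\rceil^r\}\ \text{ under H1},\qquad R=\min\{m,r+1\}\ \text{ under H2},$$
where $C_*=C_*(\gamma)$ is fixed in Lemma 1. Let
$$\psi(R)=\min\Big\{\frac{RM+qR^2}{n},\ \sqrt{\frac{RM}{n}},\ \frac{Mm}{n}\Big\}.$$

**Theorem 1.** *Assume H1 or H2, and $n\ge M$. There are estimators $\hat G^t$, depending on $r$ and $\gamma$, such that for all $\mathcal X\in\mathcal F(r,\gamma)$,*
$$\max_{t\in[q]}\ \mathbb E\|\hat G^t-G^t\|_2^2\le C\,\psi(R)\log(eq).$$

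*Proof.* See Section 4.1. ∎

**Remark 1.** The normalized expected rating $\mathbb E[Y\mid\omega]/(q+1)$ is the average of $G^0,\dots,G^q$. It is therefore estimated with the same bound.

### 2.2. Minimax lower bounds

Our lower bounds concern the single matrix $G^q$, which is the probability of the top class. Write
$$\mathcal R(\hat G)=\sup_{\mathcal X\in\mathcal F(r,\gamma)}\mathbb E\|\hat G-G^q\|_2^2 .$$

**Theorem 2.** *Let $n\ge rM$. Under H1 or H2, every estimator satisfies $\mathcal R(\hat G)\ge c\,rM/n$. Under H2, every estimator also satisfies*
$$\mathcal R(\hat G)\ge c\,\psi(r)/\log(qd).$$

*Proof.* See Section 4.2. ∎

**Remark 2.** The first bound is the usual one-matrix bound, as in [10]. The second shows that the term $qr^2/n$ is necessary. Under H2, Theorems 1 and 2 match within a factor $C\log(eq)\log(qd)$. Under H1, they match up to logarithmic factors when $r$ is fixed and $q\le M$. We do not determine the rate under H1 for growing rank.

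### 2.3. The penalized maximum likelihood estimator

Under H1, the estimator of [10] separates into $q$ problems:
$$\hat X^l\in\operatorname*{argmin}_{\|X\|_\infty\le\gamma}\ \mathcal L_l(X)+\lambda_l\|X\|_*,\qquad 
\mathcal L_l(X)=\frac1n\sum_{i:\,Y_i\ge l}\Big[\log\big(1+e^{X_{\omega_i}}/q\big)-\mathbb 1_{\{Y_i=l\}}X_{\omega_i}\Big].$$
We allow a different penalty for each slice. Let $\hat G_{\rm ML}=\prod_{l\le q}(\mathbf 1-\phi(\hat X^l)/q)$.

**Theorem 3.** *Assume H1, $q\ge C_0\log d$ and $C_0M\log d\le n\le Mm$, where $C_0=C_0(\gamma)$ is large enough. Let $X^l=\gamma\mathbf 1$ for all $l$. For any positive $\lambda_1,\dots,\lambda_q$, possibly depending on the data, and any choice of minimizers,*
$$\mathbb E\|\hat G_{\rm ML}-G^q\|_2^2\ge c\min\{1,\ qM/n\}.$$

*Proof.* See Section 4.3. ∎

The example has rank one and lies on the boundary of the sup-norm constraint. The theorem covers cross-validation and oracle tuning.

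## 3. Implementation and its limits

The estimator of Theorem 1 requires an exhaustive search. We now describe a fast alternative.

Suppose we have pilot estimates $\tilde G^l$ with entries in $[g_0,1]$, where $\tilde G^0=\mathbf 1$, and a fresh batch of $N$ observations. For a fixed $t$, define the tensor $\hat{\mathcal B}$ by
$$\hat B^l=\frac{qMm}{N}\sum_{i=1}^N\frac{\mathbb 1_{\{Y_i=l\}}}{\tilde G^{l-1}_{\omega_i}}E_i\quad(l\le t),\qquad \hat B^l=0\quad(l>t). \tag{1}$$
Let $T_\tau$ denote singular value soft thresholding, which replaces $s_j$ by $(s_j-\tau)_+$, as in [11]. We estimate $S^t=q^{-1}\sum_{l\le t}H^l$ by thresholding twice:
$$\check S=\frac1q\sum_lT_{\sqrt q\,\tau}(\hat B^l),\qquad \hat S=\check S+T_\tau(\operatorname{av}\hat{\mathcal B}-\check S). \tag{2}$$
The second step reduces the error accumulated in the first. Lemma 2 converts estimates of $S^t$ into estimates of $G^t$, which serve as the next pilots. Put
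$$\psi_{\rm pol}(R)=\min\Big\{\frac{\sqrt q\,RM}{n},\ \sqrt{\frac{RM}{n}},\ \frac{Mm}{n}\Big\}.$$

**Theorem 4.** *Assume H1 or H2, and $n\ge M$. There are estimators, depending on $r$ and $\gamma$ and computable in time polynomial in $(n,q,M)$, such that for all $\mathcal X\in\mathcal F(r,\gamma)$,*
$$\max_{t\in[q]}\ \mathbb E\|\hat G^t-G^t\|_2^2\le C\,\psi_{\rm pol}(R)\log(qn).$$

*Proof.* See Section 4.4. ∎

Say that $\hat G$ has *degree at most $D$* if each of its entries is a sum of functions, each depending on the whole design $(\omega_i)_{i\le n}$ and on at most $D$ of the labels $Y_i$. This is coordinate degree in the labels, in the sense of [12].

**Theorem 5.** *Assume H1 or H2, $M=m$, $r\ge2$ and $n\ge m$. For $D\ge 1$, every estimator of degree at most $D$ satisfies*
$$\mathcal R(\hat G)\ge c\,D^{-3}\,\psi_{\rm pol}(1).$$

*Proof.* See Section 4.5. ∎

**Remark 3.** Bounds of this kind are commonly read as evidence of computational hardness [16]. Theorem 5 is not a statement about all polynomial-time algorithms, and we do not claim that the estimator of Theorem 4 has low degree.

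## 4. Proofs of main results

### 4.1. Proof of Theorem 1

Fix $t$, deterministic pilots and a batch of size $N\le n$. Let $\mathcal B=\mathbb E\hat{\mathcal B}$, so that $B^l=H^lG^{l-1}/\tilde G^{l-1}$ for $l\le t$. Let $\mathscr H$ be the compact set of tensors whose slices have rank at most $R$ and entries bounded in absolute value by $\phi(\gamma)+1$.

By Lemma 1, there is $\mathcal H_0\in\mathscr H$ with $\|H_0^l-H^l\|_\infty^2\le M/n$ for $l\le t$ and $H_0^l=0$ for $l>t$. Thus
$$\delta^2:=\|\mathcal B-\mathcal H_0\|_2^2\le\frac{2M}n+\frac Cq\sum_{l<t}\|\tilde G^l-G^l\|_2^2. \tag{3}$$
By Lemma 2, it suffices to construct $\hat S$ from the batch such that
$$\mathbb E\|\hat S-\operatorname{av}\mathcal H_0\|_2^2\le C(\rho\,n/N+\delta^2), \tag{4}$$
with $\rho=\psi(R)\log(eq)$.

**Step 1: test tensors.** For each $k\in[m]$ we define two families.

- $\mathcal T_k$ consists of the tensors with slices $\sqrt{Mm}\,UW_lZ_lV^\top$. Here $U\in\mathbb R^{M\times k}$, $V\in\mathbb R^{m\times k}$ and $W_l\in\mathbb R^{k\times2R}$ are contractions, and the $Z_l\in\mathbb R^{2R\times k}$ satisfy $q^{-1}\sum_l\|Z_l\|_F^2\le1$.
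- $\mathcal T_k'$ consists of the tensors whose slices all equal $\sqrt{Mm}\,UZ$. Here $U\in\mathbb R^{M\times k}$ is a contraction and $Z\in\mathbb R^{k\times m}$ satisfies $\|Z\|_F\le1$.

All these tensors have $\|\cdot\|_2\le1$. Each family $\mathcal T$ is the image, under a multilinear map, of a product of at most four unit balls of normed spaces. The total dimension $v_{\mathcal T}$ is $k(d+4qR)$ for $\mathcal T_k$ and $kd$ for $\mathcal T'_k$.

Take a $1/8$-net of each ball, and replace the arguments by net points one at a time. This gives $\mathcal N_{\mathcal T}\subset\mathcal T$, of size at most $17^{v_{\mathcal T}}$, such that for every tensor $\Delta$,
$$\sup_{\mathcal A\in\mathcal T}|\langle\mathcal A,\Delta\rangle|\le2\max_{\mathcal A\in\mathcal N_{\mathcal T}}|\langle\mathcal A,\Delta\rangle|. \tag{5}$$

**Step 2: the estimator.** Let $\epsilon_{\mathcal T}=\sqrt{v_{\mathcal T}/N}$. For $\mathcal A\in\mathcal N_{\mathcal T}$, let $[\mathcal A]$ be $\mathcal A$ with its entries clipped at $\pm1/\epsilon_{\mathcal T}$.

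By (1), $\langle[\mathcal A],\hat{\mathcal B}\rangle$ is an average of $N$ i.i.d. variables bounded by $C/\epsilon_{\mathcal T}$. Their second moment is at most $C$, because $\mathbb P(Y=l\mid\omega)\le C/q$ for $l\le q$. Bernstein's inequality gives, outside an event of probability $2e^{-4v_{\mathcal T}-x}$,
$$|\langle[\mathcal A],\hat{\mathcal B}-\mathcal B\rangle|\le C_1\epsilon_{\mathcal T}+C(\sqrt x+x)/\sqrt N .$$
Define
$$\Phi(\mathcal K)=\max_{\mathcal T}\max_{\mathcal A\in\mathcal N_{\mathcal T}}\Big(|\langle[\mathcal A],\hat{\mathcal B}-\mathcal K\rangle|-C_1\epsilon_{\mathcal T}\Big)_+ .$$
Since $\sum_{\mathcal T}(17e^{-4})^{v_{\mathcal T}}\le C$, a union bound and integration in $x$ give $\mathbb E\,\Phi(\mathcal B)^2\le C/N$.

Let $\hat{\mathcal H}$ minimize $\Phi$ over $\mathscr H$, and set $\hat S=\operatorname{av}\hat{\mathcal H}$. This is a minimum distance estimator in the spirit of [21]. Put $\Delta=\hat{\mathcal H}-\mathcal H_0$ and $\eta=\Phi(\mathcal B)+\delta$. Then $\Phi(\hat{\mathcal H})\le\Phi(\mathcal H_0)\le\eta$, so
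$$|\langle[\mathcal A],\Delta\rangle|\le2C_1\epsilon_{\mathcal T}+2\eta .$$
The inequality $(|a|-1/\epsilon)_+\le\epsilon a^2/4$ and the bound $\|\Delta\|_\infty\le C$ give $|\langle\mathcal A-[\mathcal A],\Delta\rangle|\le C\epsilon_{\mathcal T}$. With (5), we obtain for every family
$$\sup_{\mathcal A\in\mathcal T}\langle\mathcal A,\Delta\rangle\le C(\epsilon_{\mathcal T}+\eta). \tag{6}$$

**Step 3: the spectrum of the averaged error.** Write $s_j=s_j(\operatorname{av}\Delta)$. Applying (6) to $\mathcal T_k'$ gives
$$\sum_{j\le k}s_j^2\le C(kM/N+\eta^2). \tag{7}$$

Now let $U,V$ contain the first $k$ left and right singular vectors of $\operatorname{av}\Delta$, and put $F_l=U^\top\Delta^lV/\sqrt{Mm}$. Each $F_l$ has rank at most $2R$. Hence $\operatorname{tr}F_l\le\sqrt{2R}\,\|F_l\|_F$, and $F_l=W_lZ_l$ with $W_l\in\mathbb R^{k\times 2R}$ a contraction and $\|Z_l\|_F=\|F_l\|_F$. Consequently
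$$ks_k\le\frac1q\sum_l\operatorname{tr}F_l\le\sqrt{2R}\,\Big(\frac1q\sum_l\|F_l\|_F^2\Big)^{1/2}\le\sqrt{2R}\sup_{\mathcal A\in\mathcal T_k}\langle\mathcal A,\Delta\rangle .$$
The supremum is bounded by (6), and also by $\|\Delta\|_2\le C$. Therefore
$$s_k^2\le C\Big(\frac{R(M+qR)}{kN}+\frac{R\eta^2}{k^2}\Big)\qquad\text{and}\qquad s_k^2\le\frac{CR}{k^2}. \tag{8}$$

We have $s_k=0$ for $k>2qR$. Using (7) with $k=R$, and summing the first bound in (8) over $k>R$, gives
$$\|\operatorname{av}\Delta\|_2^2\le C\Big(\frac{R(M+qR)}N\log(eq)+\eta^2\Big).$$

Alternatively, use (7) with $k=\min\{m,\lceil\sqrt{Rn/M}\rceil\}$. If $k<m$, the second bound in (8) gives $\sum_{j>k}s_j^2\le CR/k\le CkM/n$. Hence
$$\|\operatorname{av}\Delta\|_2^2\le C\Big(\frac nN\min\Big\{\sqrt{\frac{RM}n},\frac{Mm}n\Big\}+\eta^2\Big).$$
Since $\mathbb E\eta^2\le C/N+2\delta^2$, these two bounds prove (4). ∎

**Lemma 1.** *If $C_*$ is large enough and $n\ge M$, each $H^l$ is within $\sqrt{M/n}$, in sup-norm, of a matrix of rank at most $R$.*

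*Proof.* Under H2, $H^l$ itself has rank at most $R$. Under H1, $\phi$ is analytic on the strip $|\operatorname{Im}z|\le\pi/2$, where $|\phi(z)|\le e^{\operatorname{Re}z}$. By Bernstein's approximation theorem for analytic functions, some polynomial of degree less than $J$ approximates $\phi$ on $[-\gamma,\gamma]$ within $Ce^{-cJ}$. Applied entrywise to a matrix of rank $r$, this polynomial gives a matrix of rank at most $J^r$, as one sees by expanding into monomials of the $r$ row factors. Take $J=\lceil C_*\log(2n/M)\rceil$. ∎

**Lemma 2.** *Let $\rho\ge M/n$. Suppose a procedure achieves (4) for every $t$, every $N\le n$ and all pilots. Then $O(q\log n)$ calls to it yield estimators with $\max_t\mathbb E\|\hat G^t-G^t\|_2^2\le C\rho$.*

*Proof.* Let $\chi(h)=-\log(1-h/q)-h/q$. This function is $C/q^2$-Lipschitz on $[0,\phi(\gamma)]$, and
$$-\log G^t=S^t+\sum_{l\le t}\chi(H^l).$$
From one batch compute $\hat S^1,\dots,\hat S^q$, and set $\hat S^0=0$. Let $\check H^l$ be $q(\hat S^l-\hat S^{l-1})$ clipped to $[0,\phi(\gamma)]$. Let $\hat G^t$ be $\exp(-\hat S^t-\sum_{l\le t}\chi(\check H^l))$ clipped to $[g_0,1]$. Then
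$$\|\hat G^t-G^t\|_2\le\|\hat S^t-S^t\|_2+\frac Cq\sum_{l\le t}\|\hat S^l-S^l\|_2 .$$
By (3), (4) and $\|S^t-\operatorname{av}\mathcal H_0\|_2^2\le M/n$, there is a constant $C_2$ such that
$$\mathbb E\|\hat G^t-G^t\|_2^2\le C_2\frac{\rho n}N+\frac{C_2}q\sum_{l<t}\|\tilde G^l-G^l\|_2^2. \tag{9}$$

Use disjoint batches of sizes $\lfloor n2^{-j}\rfloor$, in the order $j=J,\dots,1$, where $J=\lfloor\log_2n\rfloor$. Start from the pilots $\mathbf 1$, and use each output as the next pilot. Let $a_j$ be the value of $\max_te^{-4C_2t/q}\,\mathbb E\|\hat G^t-G^t\|_2^2$ after batch $j$, with initial value $a_{J+1}\le1$.

We have $(C_2/q)\sum_{l<t}e^{4C_2l/q}\le e^{4C_2t/q}/4$. Applying (9) conditionally on the earlier batches therefore gives $a_j\le2^{j+1}C_2\rho+a_{j+1}/4$. Thus $a_1\le8C_2\rho+4^{-J}\le C\rho$. ∎

### 4.2. Proof of Theorem 2

For the first bound, split the columns into $r$ nearly equal blocks. Let all slices equal one matrix, which takes a value $\pm\epsilon$ on each of the $rM$ cells formed by a row and a block. Take $\epsilon^2=c\,rM/n$ with $c$ small.

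Flipping one sign changes $G^q$ by at least $c\epsilon$ on that cell. By the chain rule over the $q$ levels, the Kullback–Leibler divergence between the two sample laws is at most $Cn\epsilon^2/(rM)\le1$. Assouad's lemma [20, Theorem 2.12] gives the bound $c\epsilon^2$.

Now assume H2. Let $L=\log(qd)$ and, for small constants $c_1,c_2$, put
$$k=\Big\lfloor\min\Big\{m,\ \frac{c_1qr^2}M,\ \frac1L\sqrt{\frac{rn}M}\Big\}\Big\rfloor,\qquad \alpha^2=\frac{c_2kM}n,\qquad\epsilon^2=\frac{k\alpha^2}r .$$
Then $(k+r)M/n\ge c\,\psi(r)/L$. In view of the first bound, we may assume that $k/r$ exceeds a large constant, and it suffices to prove $\mathcal R(\hat G)>c_1\alpha^2$. Note that
$$\epsilon^2\le c_2/L^2,\qquad \epsilon^2/q\le c_1\alpha^2. \tag{10}$$

**The prior.** For $A\in\mathbb R^{M\times k}$, let $\iota(A)=\sqrt M\,(A|\cdots|A|0)\in\mathbb R^{M\times m}$, with $\lfloor m/k\rfloor$ copies of $A$. Then $\langle\iota(A),\iota(B)\rangle=\vartheta\operatorname{tr}(A^\top B)/k$ for a fixed $\vartheta\in[1/2,1]$.

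Let $O$ be uniform among $M\times k$ matrices with orthonormal columns. Independently, let $P_1,\dots,P_q$ be i.i.d. uniform orthogonal projectors of rank $r$ in $\mathbb R^k$. Set
$$Z^l=\epsilon\sqrt{k/r}\;\iota(OP_l),\qquad X^l=Z^l\,\mathbb 1_{\{\|Z^l\|_\infty\le\gamma\}} .$$
Then $\mathcal X\in\mathcal F(r,\gamma)$.

The norm of a column of $P_l$ is distributed as the norm of the first $r$ coordinates of a uniform unit vector in $\mathbb R^k$. Applying Lemma 3 to $O$ and then to this vector shows that each entry of $Z^l$ has $L^s$ norm at most $3\epsilon s$ for $s\ge2$. Take $s=6L$ and $c_2$ small. By (10), Markov's inequality and a union bound, $\mathcal X=\mathcal Z$ with probability at least $1-(qd)^{-4}$.

**An accurate estimator reveals $O$.** We have $\mathbb E[Z^l\mid O]=\alpha\,\iota(O)$ and $\|Z^l\|_2\le\epsilon$. Hence
$$\mathbb E\|\operatorname{av}\mathcal Z-\alpha\,\iota(O)\|_2^2\le\epsilon^2/q .$$
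The function $\ell(x)=-q\log(1-\phi(x)/q)$ has $\ell'(0)\ge1/2$, and $|\ell''|\le C/q$ on $[-\gamma,\gamma]$. Therefore
$$\|-\log G^q-\ell(0)\mathbf 1-\ell'(0)\operatorname{av}\mathcal X\|_2\le C\epsilon/q .$$

Suppose $\mathcal R(\hat G)\le c_1\alpha^2$, and clip $\hat G$ to $[g_0,1]$. By (10), with probability at least $1/2$ the matrix $(-\log\hat G-\ell(0)\mathbf 1)/(\alpha\ell'(0))$ is within $C\sqrt{c_1}$ of $\iota(O)$ in $\|\cdot\|_2$. Choose $\hat O$ with orthonormal columns so that $\iota(\hat O)$ is nearest to this matrix. If $c_1$ is small, then $\operatorname{tr}(\hat O^\top O)\ge k/2$ with probability at least $1/2$.

For a fixed $O'$ with orthonormal columns, Lemma 3 and Chernoff's bound give $\mathbb P(\operatorname{tr}(O'^\top O)\ge k/2)\le e^{-kM/24}$. By the data processing inequality, the mutual information $I$ between $O$ and the sample satisfies
$$I\ge kM/48-\log2. \tag{11}$$

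**The sample carries little information on $O$.** Realize $Y_i$ as the index of the first success among conditionally independent variables $\xi_{il}\sim\mathrm{Ber}(H^l_{\omega_i}/q)$, with $Y_i=q+1$ if there is none. Given $O$ and the design, the $q$ vectors $(\xi_{il})_{i\le n}$ are i.i.d. Hence
$$I\le q\,\mathbb E\,\mathrm{KL}(Q_O,Q_0),$$
where $Q_O$ is the law of $(\omega_i,\xi_{i1})_{i\le n}$ given $O$, and $Q_0$ is its law when $X^1=0$.

Let $X,X'$ be independent copies of $X^1$ given $O$, with projectors $P,P'$. Then $0\le\langle X,X'\rangle\le\epsilon^2\operatorname{tr}(PP')/r$. The divergence is at most the logarithm of the second moment of the likelihood ratio, so
$$\mathrm{KL}(Q_O,Q_0)\le\log\mathbb E\Big[\Big(1+\frac{\langle X,X'\rangle}{2q-1}\Big)^n\,\Big|\,O\Big]\le\log\mathbb E\,e^{\beta\operatorname{tr}(PP')},\qquad\beta=\frac{n\epsilon^2}{qr}\le c_1c_2k .$$
The variable $\operatorname{tr}(PP')$ is distributed as the squared Frobenius norm of an $r\times r$ corner of a uniform $k\times k$ orthogonal matrix. By Lemma 3, the last logarithm is at most
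$$-\frac{r^2}2\log(1-6\beta/k)\le6\beta r^2/k .$$
Thus $I\le6c_2kM$. This contradicts (11) when $c_2$ is small and $k$ is large. ∎

The next lemma is a form of Tropp's comparison principle [18].

**Lemma 3.** *Let $O$ be uniform among $a\times b$ matrices with orthonormal columns, and let $\Gamma$ be a standard Gaussian $a\times b$ matrix. For every nonnegative convex function $F$, we have $\mathbb EF(O)\le\mathbb EF(\sqrt{3/a}\,\Gamma)$.*

*Proof.* Write $\Gamma=O(\Gamma^\top\Gamma)^{1/2}$, with independent factors. Then $\mathbb E[\Gamma\mid O]=(\mathbb E\sigma)\,O$, where $\sigma$ is a uniformly chosen singular value of $\Gamma$. We have $\mathbb E\sigma^2=a$ and $\mathbb E\sigma^4=a(a+b+1)\le3a^2$, so Hölder's inequality gives $\mathbb E\sigma\ge\sqrt{a/3}$. Jensen's inequality gives $\mathbb EF(O)\le\mathbb EF(\Gamma/\mathbb E\sigma)$. Adding an independent centered Gaussian matrix can only increase the right side. ∎

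### 4.3. Proof of Theorem 3

The errors $\Delta^l=\gamma\mathbf 1-\hat X^l$ have nonnegative entries. Hence $\hat G_{\rm ML}-G^q\ge cq^{-1}\sum_l\Delta^l$ entrywise. Put $\mu=\min\{1,\sqrt{qM/n}\}$. By Jensen's inequality, it suffices to show, for each $l$, that $\langle\Delta^l,\mathbf 1\rangle\ge c\mu$ with probability at least $1/2$.

Fix $l$ and drop it from the notation. Let $I=\{i:Y_i\ge l\}$, and let $I_a$ be the set of $i\in I$ with $\omega_i$ in row $a$. Set
$$\xi_i=\mathbb 1_{\{Y_i=l\}},\qquad h=\phi(\gamma)/q,\qquad\Omega=\{\omega_i:\xi_i=1\},\qquad\Pi=\frac{Mm}n\sum_{i\in I}E_i .$$
Given $I$ and the design, the $(\xi_i)_{i\in I}$ are i.i.d. $\mathrm{Ber}(h)$. For large $C_0$, each of the following events has probability at least $0.9$, with constants that do not depend on $C_0$.

1. $\|\Pi-(1-h)^{l-1}\mathbf 1\|_{\rm op}\le\tau:=C\sqrt{M\log(d)/n}$.
2. $|\Omega|\le Cn/q$, and at least $cn$ indices $i\in I$ have $\omega_i\notin\Omega$.
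3. $\sum_{a\in[M]}\big(\sum_{i\in I_a}(h-\xi_i)\big)_+\ge c\mu n/q$.

The first follows from Lemma 4. For the other two, Chernoff's bound gives $|I_a|\ge g_0n/(2M)$ for all $a$ with probability at least $0.99$. The expected number of $i$ with $\omega_i\in\Omega$ is at most $nh+n^2h/(Mm)\le2nh$, so Markov's inequality gives the second event.

For the third, consider a binomial variable with mean $\nu$ and success probability at most $1/2$. It is at most $\nu-c\min\{\nu,\sqrt\nu\}$ with probability at least $c$. For bounded $\nu$ this follows from the mass at zero, and for large $\nu$ from the Berry–Esseen theorem. The rows are conditionally independent, and the assumptions force $M\ge C_0\log d$, so Chebyshev's inequality gives the third event.

We work on the intersection of the three events.

**The error on the sample.** Let $\Delta_n=\langle\Pi,\Delta\rangle=n^{-1}\sum_{i\in I}\Delta_{\omega_i}$. Shrinking one row of $\hat X$ towards zero preserves the constraint and does not increase the nuclear norm. Whatever the value of $\lambda$, optimality therefore gives, for each row $a$,
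$$0\ge\sum_{i\in I_a}\hat X_{\omega_i}\big(\phi(\hat X_{\omega_i})/q-\xi_i\big)\ge\gamma\sum_{i\in I_a}(h-\xi_i)-\frac Cq\sum_{i\in I_a}\Delta_{\omega_i}.$$
In the second inequality we dropped the nonnegative terms $\Delta_{\omega_i}\xi_i$. Taking positive parts and summing over the rows gives
$$\Delta_n\ge c\mu. \tag{12}$$

**The nuclear norm of $\hat X$.** The loss is a sum over entries and is nondecreasing in each entry outside $\Omega$. It therefore has a minimizer $X'$ over $\{\|X\|_\infty\le\gamma\}$ that equals $-\gamma$ outside $\Omega$. By the second event,
$$\|X'\|_*\le\gamma+\sqrt m\,\|X'+\gamma\mathbf 1\|_2\le K:=C/\mu,\qquad\mathcal L(\gamma\mathbf 1)-\mathcal L(X')\ge c_3/q .$$
Also $\mathcal L(\gamma\mathbf 1)-\mathcal L(\hat X)\le h\Delta_n$, since each summand of the loss has derivative at most $h$. Comparing the objective at $\hat X$ with its values at $X'$ and at $\gamma\mathbf 1$ gives
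$$\|\hat X\|_*\le K,\qquad c_3/q\le h\Delta_n+\lambda K,\qquad\|\hat X\|_*\le\gamma+h\Delta_n/\lambda .$$
By the middle inequality, either $\Delta_n\ge c$ or $\lambda\ge c_3/(2qK)$. In both cases $\|\hat X\|_*\le\gamma+CK\Delta_n$. With (12), this gives $\|\Delta\|_*\le C\Delta_n/\mu$.

**The error on the whole matrix.** By the first event and duality,
$$\Delta_n\le\langle\mathbf 1,\Delta\rangle+\tau\|\Delta\|_*\le\langle\mathbf 1,\Delta\rangle+C(\tau/\mu)\Delta_n .$$
The assumptions give $\tau/\mu\le C/\sqrt{C_0}$. For large $C_0$ we conclude that $\langle\mathbf 1,\Delta\rangle\ge\Delta_n/2\ge c\mu$. ∎

**Lemma 4.** *Let $(\omega_i,b_i)_{i\le N}$ be i.i.d., with $\omega_i$ uniform, $0\le b_i\le Ca$ and $\mathbb E[b_i\mid\omega_i]\le C$. If $N\ge aMx$, then with probability at least $1-de^{-x}$ the matrix $(Mm/N)\sum_ib_iE_i$ is within $C\sqrt{aMx/N}$ of its mean in $\|\cdot\|_{\rm op}$.*

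*Proof.* Let $Z_i=\sqrt{Mm}\,b_iE_i$. The matrices $Z_i$, $\mathbb EZ_iZ_i^\top$ and $\mathbb EZ_i^\top Z_i$ have spectral norm at most $CaM$. By the matrix Bernstein inequality [19, Theorem 1.6], a deviation larger than $u$ has probability at most $d\exp\{-cNu^2/(aM(1+u))\}$. ∎

### 4.4. Proof of Theorem 4

We keep the notation of Section 4.1. Put $x=\log(2qdn)\le C\log(qn)$. By Lemma 2, it suffices to achieve (4) in polynomial time with $\rho=x\,\psi_{\rm pol}(R)$. If $N<Mx$, the choice $\hat S=0$ does so.

Otherwise let $\tau=C\sqrt{Mx/N}$. By Lemma 4, outside an event of probability $1/n$, we have $\|\operatorname{av}(\hat{\mathcal B}-\mathcal B)\|_{\rm op}\le\tau/2$ and, if $N\ge qMx$, also $\|\hat B^l-B^l\|_{\rm op}\le\sqrt q\,\tau/2$ for all $l$. We clip $\hat S$ at $\pm(\phi(\gamma)+1)$, so the exceptional event contributes at most $C/n$. There are three candidates.

1. The choice $\hat S=\operatorname{av}\hat{\mathcal B}$ has error at most $C(Mm/N+\delta^2)$, by a variance computation.
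2. The choice $\hat S=T_\tau(\operatorname{av}\hat{\mathcal B})$ has error at most $C(\sqrt{RMx/N}+\delta^2)$. This follows from Lemma 5 and $\|\operatorname{av}\mathcal H_0\|_*\le C\sqrt R$.
3. If $N\ge qMx$, use (2). Lemma 5, applied to each slice, gives
$$\|\check S-\operatorname{av}\mathcal H_0\|_*\le C\big(R\sqrt q\,\tau+\delta^2/(\sqrt q\,\tau)\big).$$
A second application, with $A=\operatorname{av}\mathcal H_0-\check S$ and $F=\operatorname{av}(\mathcal B-\mathcal H_0)$, bounds the error by $C(\sqrt q\,RMx/N+\delta^2)$.

If $N<qMx$, the second candidate already satisfies the third bound. Choosing the candidate with the smallest bound proves (4). ∎

**Lemma 5.** *Let $\hat A=T_\tau(A+F+W)$ with $\|W\|_{\rm op}\le\tau/2$. Then*
$$\|\hat A-A\|_2^2\le C(\tau\|A\|_*+\|F\|_2^2),\qquad\|\hat A-A\|_*\le C(\tau\operatorname{rank}A+\|F\|_2^2/\tau).$$

*Proof.* Let $F_1$ be the part of the singular value decomposition of $F$ with $s_j>\tau/2$. Then $\operatorname{rank}F_1\le4\|F\|_2^2/\tau^2$ and $\|F_1\|_*\le2\|F\|_2^2/\tau$.

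The matrix $A'=A+F_1$ is within $\tau$ of $A+F+W$ in operator norm. Hence $\|\hat A-A'\|_{\rm op}\le2\tau$ and, by Weyl's inequality, $s_j(\hat A)\le s_j(A')$ for all $j$. It follows that $\|\hat A-A'\|_2^2\le4\tau\|A'\|_*$ and $\|\hat A-A'\|_*\le4\tau\operatorname{rank}A'$. The triangle inequality gives both claims. ∎

### 4.5. Proof of Theorem 5

We use the cumulant method of Schramm and Wein [16], in a dual form close to [17]. Conditioning on latent variables is also used in [9]. The prior below is chosen so that the law of a label is affine in each hidden group, although the link is sequential.

**The prior.** For a small constant $c_4$, let
$$k=\lfloor\min\{\sqrt q,\sqrt{n/m},m\}\rfloor,\qquad\epsilon^2=\frac{c_4k^2m}{nD^3}\le c_4 .$$
For $j\in[k]$, let $\zeta^j=u_jv_j^\top$, where the $u_j,v_j$ are independent uniform sign vectors. Independently, draw i.i.d. $z_1,\dots,z_q$ with $\mathbb P(z_l=0)=1/2$ and $\mathbb P(z_l=j)=1/(2k)$ for $j\in[k]$. Define
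$$G^t=(1-\phi(0)/q)^t\prod_{j\in[k]}(\mathbf 1-\beta_j^t\zeta^j),\qquad\beta_j^t=\frac\epsilon q\,\#\{l\le t:z_l=j\}.$$
The corresponding matrix $H^l=q(\mathbf 1-G^l/G^{l-1})$ has entries within $2\epsilon$ of $\phi(0)$. It is constant if $z_l=0$, and is an entrywise function of the sign matrix $\zeta^j$ if $z_l=j$. So $X^l=\phi^{-1}(H^l)$ is a linear combination of $\mathbf 1$ and at most one $\zeta^j$. Thus $\mathcal X\in\mathcal F(2,\gamma)$ when $c_4$ is small.

**Reduction to one group.** Fix an entry $\omega_0$, and put
$$g=(1-\phi(0)/q)^q,\qquad f=\hat G_{\omega_0}-g,\qquad y=G^q_{\omega_0}-g,\qquad x_j=\beta_j^q\zeta^j_{\omega_0}.$$
The signs $\zeta^j_{\omega_0}$ are independent, so $\mathbb Ey^2\ge g^2\sum_j\mathbb E(\beta_j^q)^2\ge g^2\epsilon^2/(4k)$.

Let $\mathscr G_j$ be the $\sigma$-field generated by $u_{j'}$, $v_{j'}$ and $\{l:z_l=j'\}$ for $j'\in[k]\setminus\{j\}$. We will show that
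$$\mathbb E[fx_j\mid\mathscr G_j]^2\le\frac{Cc_4\epsilon^2}{k^2m}\,\mathbb E[f^2\mid\mathscr G_j]. \tag{13}$$
We have $y=-g\sum_jx_j\prod_{j'<j}(1-x_{j'})$, where the $j$-th product is $\mathscr G_j$-measurable and bounded by $e^\epsilon$. Since $k\le m$, (13) implies, for small $c_4$,
$$(\mathbb Efy)^2\le\frac{Cc_4\epsilon^2}m\,\mathbb Ef^2\le\tfrac12\,\mathbb Ey^2\,\mathbb Ef^2 .$$
Hence $\mathbb E(f-y)^2\ge\mathbb Ey^2/2\ge c\,km/(nD^3)$. As $km/n\ge\psi_{\rm pol}(1)/2$, averaging over $\omega_0$ proves the theorem.

**A dual certificate for (13).** Condition on $\mathscr G_j$ and on the design. The variables $w_l=\mathbb 1_{\{z_l=j\}}$ are then independent Bernoulli variables with means at most $1/k$, and they are independent of $\zeta^j$. Put $\theta_{il}=w_l\zeta^j_{\omega_i}$ for $0\le i\le n$. Then $x_j=(\epsilon/q)\sum_l\theta_{0l}$.

Let $p_i$ be the law of $Y_i$ given all latent variables. Let $p_i^0$ be that law when every $w_l$ is set to zero. The definition of $G^t$ gives
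$$p_i=p_i^0+\sum_{l\in[q]}\theta_{il}Q_{il},\qquad Q_{il}(s)=\frac\epsilon q\Big[\mathbb 1_{\{s=l\}}\sum_{s'>l}p_i^0(s')-\mathbb 1_{\{s>l\}}p_i^0(s)\Big].$$
Under the conditioning, $p_i^0$ and $Q_{il}$ are deterministic, and $\sum_sQ_{il}(s)=0$. Since $p_i\ge c/q$ and $p_i^0\le Cp_i$, every $b\in\mathbb R^q$ satisfies
$$\sum_s\frac{(\sum_lb_lQ_{il}(s))^2}{p_i(s)}\le\frac{C\epsilon^2}{q^2}\Big(q\sum_lb_l^2+\Big(\sum_l|b_l|\Big)^2\Big)\le\frac{C\epsilon^2}q\sum_lb_l^2. \tag{14}$$

For $A\subset[n]$ and $\mathbf l\in[q]^A$, let $\kappa_{A,\mathbf l}$ be the joint cumulant of $x_j$ and $(\theta_{il_i})_{i\in A}$. Define
$$\Psi=\sum_{|A|\le D}\Psi_A,\qquad\Psi_A=\sum_{\mathbf l\in[q]^A}\kappa_{A,\mathbf l}\prod_{i\in A}\frac{Q_{il_i}(Y_i)}{p_i(Y_i)} .$$
Given the latent variables, the labels are independent and each ratio is centered. If $f_B$ depends only on $(Y_i)_{i\in B}$ with $|B|\le D$, it follows that
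$$\mathbb E[f_B\Psi]=\sum_{\mathbf s\in[q+1]^B}f_B(\mathbf s)\sum_{A\subset B}\sum_{\mathbf l\in[q]^A}\kappa_{A,\mathbf l}\prod_{i\in A}Q_{il_i}(s_i)\ \mathbb E\prod_{i\in B\setminus A}p_i(s_i).$$
Expand each $p_i$ and use the moment–cumulant identity
$$\mathbb E\Big[x_j\prod_{i\in A'}\theta_{il_i}\Big]=\sum_{A\subset A'}\kappa_{A,\mathbf l|_A}\ \mathbb E\prod_{i\in A'\setminus A}\theta_{il_i}.$$
The result is $\sum_{\mathbf s}f_B(\mathbf s)\,\mathbb E[x_j\prod_{i\in B}p_i(s_i)]=\mathbb E[f_Bx_j]$. By linearity, $\mathbb E[f\Psi]=\mathbb E[fx_j]$.

The $\Psi_A$ are orthogonal. Applying (14) in each coordinate of $A$ gives
$$\mathbb E\Psi^2\le\sum_{|A|\le D}(C\epsilon^2/q)^{|A|}\sum_{\mathbf l}\kappa_{A,\mathbf l}^2. \tag{15}$$

**The cumulants.** Let $|A|=a$. Flipping one coordinate of $u_j$ or $v_j$ shows that $\kappa_{A,\mathbf l}=0$ unless every row and every column occurs an even number of times in $(\omega_i)_{i\in A\cup\{0\}}$. This forces $a$ to be odd. By counting pairings, this event on the design has probability at most $(a!!)^2m^{-a-1}\le a^am^{-a-1}$.

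Let $\nu(\mathbf l)$ be the number of distinct values in $\mathbf l$. A cumulant of $a+1$ variables is a sum, over partitions, of products of moments. The absolute values of the coefficients sum to at most $(a+1)^a$. For the variables $\theta_{0l_0}$ and $(\theta_{il_i})_{i\in A}$, each product is at most $k^{-\nu(l_0,\mathbf l)}$ in absolute value. Summing over $l_0$ gives
$$|\kappa_{A,\mathbf l}|\le\frac\epsilon q(a+1)^a\Big(\frac qk+a\Big)k^{-\nu(\mathbf l)}\le\frac\epsilon k(a+1)^{a+1}k^{-\nu(\mathbf l)} .$$
Grouping the $\mathbf l$ by their pattern of equalities, and using $k^2\le q$, gives $\sum_{\mathbf l}k^{-2\nu(\mathbf l)}\le a^a(q/k^2)^a$.

Insert these bounds in (15), average over the design, and use $\binom na\le(en/a)^a$. For small $c_4$ we obtain
$$\mathbb E[\Psi^2\mid\mathscr G_j]\le\frac{\epsilon^2}{k^2m}\sum_{a=1}^D\Big(\frac{CD^3n\epsilon^2}{k^2m}\Big)^a\le\frac{Cc_4\epsilon^2}{k^2m}.$$
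The Cauchy–Schwarz inequality now gives (13). ∎
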